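# Exact Convergence Rates for Total Variation Regularization with Operators of Smoothing Order Less Than One

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $\ell^1$-regularization, Grasmair, Haltmeier and Scherzer found conditions that are necessary and sufficient for linear convergence. This paper solves the corresponding problem for the total variation on a cube of any dimension, for linear operators that satisfy a two-sided Sobolev estimate of smoothing order $0<a<1$. It also determines all slower rates. For every solution of bounded variation and every deterministic noise level $\delta$, the worst case error of the residual method in the strict metric of $BV$ is computed up to constants independent of the solution and of $\delta$.

Convergence in this metric is linear if and only if the source condition holds and the partition of the solution into sets of constancy has finite fractional perimeter of order $2a$. The same criterion governs Tikhonov regularization, and no parameter choice can weaken it. For the X-ray transform, non-constant piecewise constant images with disjoint smooth closed edges are recovered in $L^1$ at the exact rate $\delta\sqrt{\log(1/\delta)}$. For binary images of this kind, the residual method cannot do better with any convex, lower semicontinuous, translation invariant regularization term.

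**Key words.** Total Variation, Convergence Rates, Converse Results, Residual Method, Tikhonov Regularization, Fractional Perimeter, Tomography.

**AMS subject classifications.** 65J20; 47A52; 26B30; 44A12

## 1 Introduction

Suppose that an image $u^\dagger$ on $\Omega=(0,1)^n$ is to be recovered from the linear equation

$$\mathbf Au=y^\dagger, \tag{1.1}$$

and that only data $y$ with $\|y-y^\dagger\|\le\delta$ are known. For images with edges, the standard regularization term is the total variation $\mathrm R(u)=|Du|(\Omega)$ (see [1, 17]). We study two ways of using it.

*Residual method*: Solve

$$\mathrm R(u)\to\min\qquad\text{subject to }\|\mathbf Au-y\|\le\delta. \tag{1.2}$$

*Tikhonov regularization*: For some $\alpha>0$, for instance $\alpha=C\delta$, minimize

$$\mathrm T_{\alpha,y}(u):=\|\mathbf Au-y\|^2+\alpha\mathrm R(u). \tag{1.3}$$

If $\mathrm R$ is an $\ell^1$-norm, then Tikhonov regularization with $\alpha=C\delta$ converges linearly precisely when a source condition and a restricted injectivity condition hold. This is the main result of Grasmair, Haltmeier and Scherzer [10]. Its proof reduces the problem to a finite dimensional subspace. That reduction is not available for the total variation, because edges can move, bend and split. The characterization for general convex terms in [16] is confined to finite dimensions.

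For the total variation, the source condition gives a linear rate in the Bregman distance [4], and converse results are known for such distances [9]. With suitable parameter choices it also gives convergence of level sets [6, 12]. A non-degenerate source condition yields recovery of the shape structure for operators with smooth kernels [8]. Norm estimates have been derived from subregularity assumptions [18]. For the anisotropic total variation and Fourier data, an $L^1$ error of order $\delta^{1/2}$, in our normalization, is proved in [11] for a class of images with axis-parallel edges. For operators that smooth by $a$ derivatives, interpolation gives the rate $\delta^{1/(1+a)}$ on bounded subsets of $BV$; see [14], where rates on whole smoothness classes are treated. These results do not determine the norm rate for an individual image.

In this paper we assume that $\|\mathbf Av\|$ is equivalent to the norm of $v$ in the dual of $H^a(\Omega)$ for some $0<a<1$. Errors are measured in the *strict metric*

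$$d(u,u^\dagger):=\|u-u^\dagger\|_{L^1}+|\mathrm R(u)-\mathrm R(u^\dagger)|.$$

Define

$$S_\lambda(u):=\int_\Omega\int_\Omega\min\Big\{|u(x)-u(x')|,\frac{\lambda}{|x-x'|^{2a}}\Big\}\frac{dx\,dx'}{|x-x'|^n}, \tag{1.4}$$

$$\varphi(\delta):=\inf_{\lambda>0}\Big(\lambda+S_\lambda(u^\dagger)+\frac{\delta^2}{\lambda}\Big),\qquad \vartheta(\delta):=\mathrm R(u^\dagger)-\min_{\|\mathbf Au-y^\dagger\|\le\delta}\mathrm R(u). \tag{1.5}$$

Theorem 4.3 states that the worst case error of the residual method is bounded above and below by constant multiples of

$$\varphi(\delta)+\vartheta(\delta).$$

This holds for every solution $u^\dagger$ of bounded variation and every $\delta>0$. The term $\vartheta$ is the variation lost with exact data, and it is $O(\delta)$ exactly when the source condition holds. The term $\varphi$ is $O(\delta)$ exactly when

$$P_a(u^\dagger):=\iint_{\{(x,x')\in\Omega^2\,:\,u^\dagger(x)\ne u^\dagger(x')\}}\frac{dx\,dx'}{|x-x'|^{n+2a}}<\infty. \tag{1.6}$$

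For a function with countably many values, $P_a$ is the sum of the fractional perimeters [5], relative to $\Omega$, of its sets of constancy. It ignores the sizes of the jumps, just as the cardinality of the support in the $\ell^1$ theory ignores the sizes of the coefficients. Theorem 4.6, the counterpart of [10, Theorem 4.7], states that the source condition and (1.6) together are necessary and sufficient for linear convergence in the strict metric.

Under the source condition, $\varphi$ is also the exact order of the $L^1$ error, both for (1.2) and for (1.3) with $\alpha=C\delta$. For non-constant images this gives the following rates (Theorem 5.2).

| Image | $a<1/2$ | $a=1/2$ | $a>1/2$ |
|---|---|---|---|
| finitely many values | $\delta$ | $\delta\sqrt{\log(1/\delta)}$ | $\delta^{2/(1+2a)}$ |
| $Du^\dagger$ has a non-zero absolutely continuous part | $\delta^{1/(1+a)}$ | $\delta^{2/3}$ | $\delta^{1/(1+a)}$ |

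The middle column covers X-ray tomography with complete data, where the best earlier $L^1$ bound known to us is the interpolation rate $\delta^{2/3}$. We do not treat incomplete data or $a\ge1$. Nor do we determine the $L^1$ error by itself when the source condition fails.

## 2 Notational Preliminaries

Functions on $\Omega$ are extended to $\mathbb R^n$ so as to be even and $2$-periodic in every variable. We call such functions *symmetric*. An integral without a domain denotes the mean over the torus $\mathbb T=\mathbb R^n/(2\mathbb Z)^n$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and the measure of subsets of $\mathbb T$ are normalized accordingly. We write $\Delta_hu:=u(\cdot+h)-u$. By $\rho_r$ we denote a standard radial mollifier supported in the ball of radius $r$.

Fix $0<a<1$. Let $H$ be the space of symmetric functions in $H^a(\mathbb T)$, so that

$$\|\zeta\|_H^2\asymp\|\zeta\|_2^2+\int_{\mathbb R^n}\|\Delta_h\zeta\|_2^2\,|h|^{-n-2a}\,dh.$$

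Restriction identifies $H$ with $H^a(\Omega)$. Its dual $X$ consists of the symmetric elements of $H^{-a}(\mathbb T)$ and contains $L^2(\Omega)$ densely. The following is assumed throughout.

*Condition* 2.1. The linear operator $\mathbf A$ maps $X$ into a Hilbert space $Y$, and $c_{\mathbf A}\|v\|_X\le\|\mathbf Av\|\le C_{\mathbf A}\|v\|_X$ for all $v\in X$, with $c_{\mathbf A}>0$.

Thus $\mathbf A^*$ maps the closed subspace $\operatorname{ran}(\mathbf A)$ isomorphically onto $H$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n$, $a$, $c_{\mathbf A}$ and $C_{\mathbf A}$.

For $u\in X$ let

$$\mathrm R(u):=\sup\{\langle u,\operatorname{div}z\rangle: z\in C^\infty(\mathbb T;\mathbb R^n),\ |z|\le1\}.$$

This functional is convex and lower semicontinuous. Its domain is $\operatorname{dom}\mathrm R=X\cap BV(\Omega)$, where it equals $|Du|(\Omega)$. Hence (1.2) and (1.3) have solutions. We fix $u^\dagger\in\operatorname{dom}\mathrm R$ and put $y^\dagger=\mathbf Au^\dagger$.

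For $u\in\operatorname{dom}\mathrm R$, the mollifications $u*\rho_r$ converge to $u$ in $X$ and in the strict metric. Mollification also shows that $\langle\zeta,v\rangle=\int\zeta v$ for $\zeta\in H\cap L^\infty$ and $v\in X\cap L^1$.

The set $\partial\mathrm R(0)$ consists of all $\eta\in H$ for which

$$D_\eta(u):=\mathrm R(u)-\langle\eta,u\rangle$$

is non-negative on $X$. Such an $\eta$ belongs to $\partial\mathrm R(u)$ if and only if $D_\eta(u)=0$. The *source condition* requires that $\mathbf A^*p\in\partial\mathrm R(u^\dagger)$ for some $p\in Y$, called a *source element*. In that case $D_{\mathbf A^*p}(u)$ is the Bregman distance of $u$ and $u^\dagger$.

**Definition 2.2.** For $u\in BV(\Omega)$ and $m,t,\lambda>0$ let

$$\nu_u(m,h):=\int\min\{m,|\Delta_hu|\},\qquad \omega_u(m,t):=\sup_{|h|\le t}\nu_u(m,h),$$

$$N_\lambda(u):=\sum_{l=1}^n\int_0^\infty\nu_u(\lambda t^{-2a},te_l)\,\frac{dt}{t},$$

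where $e_1,\dots,e_n$ are the coordinate vectors.

The function $\nu_u(m,h)$ is subadditive in $u$, even and subadditive in $h$, and concave and non-decreasing in $m$. Moreover, $\omega_u(m,t)\le\min\{m,t\,|Du|(\Omega)\}$. Therefore $N_\lambda(u)$ is finite, subadditive in $u$, and continuous and non-decreasing in $\lambda$.

**Lemma 2.3.** *For every $t_0>0$ and $t_k=2^{-k}t_0$,*

$$N_\lambda(u)\asymp\sum_{k\in\mathbb Z}\omega_u(\lambda t_k^{-2a},t_k),\qquad \lambda+N_\lambda(u)\asymp\lambda+S_\lambda(u).$$

*Proof.* Let $\Sigma$ be the sum and $Z:=\int_{\mathbb R^n}\nu_u(\lambda|h|^{-2a},h)|h|^{-n}dh$. For $t_{k+1}<|h|\le t_k$ we have $\nu_u(\lambda|h|^{-2a},h)\le4\omega_u(\lambda t_k^{-2a},t_k)$. Hence $N_\lambda(u)\lesssim\Sigma$ and $Z\lesssim\Sigma$.

For $|h|\le t$, average the inequality $\nu_u(m,h)\le\nu_u(m,h')+\nu_u(m,h'-h)$ over $2t\le|h'|\le3t$. This gives

$$\omega_u(m,t)\lesssim\int_{t\le|h'|\le4t}\nu_u(m,h')|h'|^{-n}dh',$$

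and so $\Sigma\lesssim Z$. The same averaging on each axis, together with $\nu_u(m,h)\le\sum_l\nu_u(m,h_le_l)$, gives $\Sigma\lesssim N_\lambda(u)$.

Finally, $Z$ is the integral (1.4) with $x'$ ranging over $\mathbb R^n$. Pairs with $|x-x'|>1$ contribute $\lesssim\lambda$. For the other pairs, $x'$ lies in one of $3^n$ reflected copies of $\Omega$. Reflecting it back preserves $u(x')$ and does not increase $|x-x'|$. Thus $S_\lambda(u)\le Z\lesssim\lambda+S_\lambda(u)$. □

Let $\lambda_\delta\in(0,\delta]$ be the unique solution of $\lambda(\lambda+N_\lambda(u^\dagger))=\delta^2$. Treating $\lambda\ge\lambda_\delta$ and $\lambda\le\lambda_\delta$ separately in (1.5), we find

$$\varphi(\delta)\asymp\lambda_\delta+N_{\lambda_\delta}(u^\dagger)=\delta^2/\lambda_\delta. \tag{2.1}$$

**Lemma 2.4.** *We have $2\delta\le\varphi(\delta)\le2\delta\sqrt{1+P_a(u^\dagger)}$. If $P_a(u^\dagger)=\infty$, then $\varphi(\delta)/\delta\to\infty$ as $\delta\to0$.*

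*Proof.* By monotone convergence, $S_\lambda(u^\dagger)/\lambda$ increases to $P_a(u^\dagger)$ as $\lambda\downarrow0$. The two bounds now follow from (1.5). The last assertion holds because $\varphi(\delta)^2/\delta^2\asymp1+S_{\lambda_\delta}(u^\dagger)/\lambda_\delta$ by (2.1) and Lemma 2.3. □

The next lemma is a standard duality argument (compare [9]).

**Lemma 2.5.** *The function $\vartheta$ is concave and non-decreasing, with $\vartheta(0)=0$. For every $\delta>0$ there is $p\in Y$ such that $\eta=\mathbf A^*p$ satisfies*

$$\eta\in\partial\mathrm R(0),\qquad\|p\|\le\vartheta(\delta)/\delta,\qquad D_\eta(u^\dagger)\le\vartheta(\delta). \tag{2.2}$$

*The source condition holds if and only if $\vartheta(\delta)=O(\delta)$ as $\delta\to0$.*

*Proof.* The first assertion follows from the convexity of $\mathrm R$ and the injectivity of $\mathbf A$. It implies, for all $u\in X$,

$$\mathrm R(u)\ge\mathrm R(u^\dagger)-\vartheta(\delta)-\frac{\vartheta(\delta)}{\delta}\|\mathbf A(u-u^\dagger)\|.$$

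The right side is concave and continuous, so a continuous affine function lies between the two sides. Its linear part $\eta$ satisfies $|\langle\eta,v\rangle|\le\delta^{-1}\vartheta(\delta)\|\mathbf Av\|$. Hence $\eta=\mathbf A^*p$ with $\|p\|\le\vartheta(\delta)/\delta$. Homogeneity of $\mathrm R$ gives $\eta\in\partial\mathrm R(0)$. Evaluating the affine function at $0$ and at $u^\dagger$ gives $D_\eta(u^\dagger)\le\vartheta(\delta)$.

If $\vartheta(\delta)=O(\delta)$, every weak cluster point of these $p$ as $\delta\to0$ is a source element. Conversely, a source element $p$ gives $\vartheta(\delta)\le\|p\|\delta$. □

## 3 Total Variation Regularization

In this section we derive the upper bounds. We first show that $N_\lambda(u)$ decays at a definite rate in $\lambda$ whenever $u$ has an approximate subgradient. The argument is a Caccioppoli inequality for truncations of $u$.

**Lemma 3.1.** *There is $C_1=C_1(n,a)$ such that, for $u\in\operatorname{dom}\mathrm R$, $\eta\in\partial\mathrm R(0)$, $\lambda>0$ and $0<\varepsilon\le1$,*

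$$N_{\varepsilon\lambda}(u)\le C_1\varepsilon^{1/3}\big(N_\lambda(u)+\lambda(1+\|\eta\|_2^2)+D_\eta(u)\big).$$

*Proof.* Let $f$ be smooth on $\mathbb T$, and let $\bar f$ be its average over the coordinate reflections. Then $\int\eta f=\int\eta\bar f\le\mathrm R(\bar f)\le\int|\nabla f|$. The Hahn–Banach theorem provides a periodic field $z$ with $|z|\le1$ and $\int\eta f=\int z\cdot\nabla f$. By periodization and approximation, the same identity holds on $\mathbb R^n$ for compactly supported Lipschitz functions $f$.

We claim that, for $0<s\le t$ and $0<m\le M$,

$$\omega_u(m,s)\lesssim\Big(\frac st+\frac mM\Big)\omega_u(M,t)+stM\|\eta\|_2^2+sD_\eta(u). \tag{3.1}$$

By mollification we may take $u$ smooth. Then $\theta:=|\nabla u|-z\cdot\nabla u$ is non-negative and has mean $D_\eta(u)$. Fix $x'$, write $B_r$ for the ball of radius $r$ around $x'$, and let $U$ be the truncation of $u-u(x')$ to $[-M,M]$. Pointwise,

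$$\min\{m,|\Delta_hu|\}\le|\Delta_hU|+\frac mM\big(|U|+|U(\cdot+h)|\big),$$

because the last term is at least $m$ as soon as one of the two values is truncated. For $|h|\le s$ it follows that

$$\int_{B_t}\min\{m,|\Delta_hu|\}\le s\int_{B_{2t}}|\nabla U|+\frac{2m}M\int_{B_{2t}}|U|.$$

Let $0\le\chi\le1$ equal $1$ on $B_{2t}$ and $0$ outside $B_{3t}$, with $|\nabla\chi|\le1/t$. Multiply the inequality $|\nabla U|\le z\cdot\nabla U+\theta$ by $\chi$ and use the identity for $z$ with $f=\chi U$. Since $|U|\le M$, we get

$$\int_{B_{2t}}|\nabla U|\le\int_{B_{3t}}\Big(\theta+|\eta||U|+\frac{|U|}t\Big)\le\int_{B_{3t}}\Big(\theta+tM\eta^2+\frac{2|U|}t\Big).$$

Combine the last two estimates, divide by the volume of $B_t$, and average over $x'\in\mathbb T$. This turns $\int_{B_{3t}}|U|$ into at most $3^n\omega_u(M,3t)\le3^{n+1}\omega_u(M,t)$, and (3.1) follows.

Now let $\gamma=\varepsilon^{1/(1+2a)}\le\varepsilon^{1/3}$, $t_k=2^{-k}$ and $m_k=\lambda t_k^{-2a}$. For $k\ge0$, (3.1) yields

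$$\omega_u(\gamma m_k,\gamma t_k)\lesssim\gamma\big(\omega_u(m_k,t_k)+\lambda t_k^{2-2a}\|\eta\|_2^2+t_kD_\eta(u)\big).$$

For $k<0$ the left side is at most $\gamma m_k$. Since $\gamma m_k=\varepsilon\lambda(\gamma t_k)^{-2a}$, summation over $k$ and Lemma 2.3 complete the proof. □

The following device combines test functions of different scales into one bounded function. Finer scales overwrite coarser ones.

**Lemma 3.2.** *Let $I\subset\mathbb Z$ be a finite interval and $r_k=2^{-k}r_0$ with $r_0>0$. For $k\in I$ let $f_k$ be symmetric with $|f_k|\le1$, and put*

$$g_k:=f_k*\rho_{r_k},\qquad\hat g_k:=g_k\prod_{j\in I,\ j>k}(1-|g_j|).$$

*For all signs $\tau_k\in\{\pm1\}$, the function $\sigma=\sum_{k\in I}\tau_k\hat g_k$ satisfies*

$$|\sigma|\le1,\qquad\|\sigma\|_H^2\lesssim1+\sum_{k\in I}r_k^{-2a}\|f_k\|_1.$$

*Proof.* The function $\sigma$ is the last term of the recursion

$$\sigma_k=\tau_kg_k+(1-|g_k|)\sigma_{k-1}, \tag{3.2}$$

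started from zero. The map $(g,s)\mapsto\pm g+(1-|g|)s$ sends $[-1,1]^2$ into $[-1,1]$. It is $2$-Lipschitz in $g$ and $1$-Lipschitz in $s$. Thus $|\sigma|\le1$ and

$$\|\Delta_h\sigma\|_2\le2\sum_k\|\Delta_hg_k\|_2\lesssim\sum_k\min\{1,|h|/r_k\}\|f_k\|_2.$$

For $j\in\mathbb Z$ and $r_{j+1}<|h|\le r_j$, this gives

$$|h|^{-a}\|\Delta_h\sigma\|_2\lesssim\sum_k2^{-\min\{a,1-a\}|k-j|}\,r_k^{-a}\|f_k\|_2.$$

Young's inequality for sequences and $\|f_k\|_2^2\le\|f_k\|_1$ prove the claim. □

From now on, $F$ denotes the odd function with $F(s)=\min\{1,\max\{0,s-1\}\}$ for $s\ge0$. The next proof pairs amplitudes with length scales, an idea taken from Ledoux's proof of the improved Sobolev inequalities [13].

**Lemma 3.3.** *For $v\in\operatorname{dom}\mathrm R$ and $\lambda>0$,*

$$\|v\|_1\lesssim\lambda+N_\lambda(v)+\|v\|_X^2/\lambda.$$

*Proof.* Apply Lemma 3.2 with $I=\{0,\dots,K\}$, $r_k=2^{-k}$, $\tau_k=1$ and $f_k=F(v/m_k)$, where $m_k=\lambda r_k^{-2a}$. Then

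$$\|\sigma\|_H^2\lesssim1+\frac1\lambda\sum_km_k\big|\{|v|>m_k\}\big|\lesssim1+\frac{\|v\|_1}\lambda,\qquad m_k\|g_k-f_k\|_1\le2\omega_v(m_k,r_k).$$

Consider a point at which $2m_j\le v<2m_{j+1}$ for some $j\in I$. There $f_j=1$ and all $f_k\ge0$. By (3.2), $1-\sigma_j\le2|g_j-f_j|$. For $k>j$, the identity $f_k+(1-|f_k|)=1$ and the Lipschitz bounds give $1-\sigma_k\le2|g_k-f_k|+1-\sigma_{k-1}$. As $v<8m_j$, we obtain

$$|v|-\sigma v\le16\sum_km_k|g_k-f_k|.$$

Negative values of $v$ are treated in the same way. At all remaining points, $|v|<2\lambda$ or $|v|\ge2m_{K+1}$. Hence

$$\|v\|_1\lesssim\|v\|_X\Big(1+\frac{\|v\|_1}\lambda\Big)^{1/2}+N_\lambda(v)+\lambda+\int|v|\,1_{\{|v|\ge2m_{K+1}\}}.$$

Let $K\to\infty$ and absorb $\|v\|_1$ by the inequality of arithmetic and geometric means. □

We can now prove the a–posteriori estimate that takes the place of [10, Lemma 3.10].

**Lemma 3.4.** *For $u\in\operatorname{dom}\mathrm R$, $\eta\in\partial\mathrm R(0)$ and $\lambda>0$,*

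$$\|u-u^\dagger\|_1\lesssim N_\lambda(u^\dagger)+\frac{\|\mathbf Au-y^\dagger\|^2}{\lambda}+\lambda(1+\|\eta\|_2^2)+D_\eta(u).$$

*Proof.* Put $v=u-u^\dagger$ and $Q=\lambda(1+\|\eta\|_2^2)+D_\eta(u)$. For $0<\varepsilon<1$ let $\Lambda_m(s):=\min\{m,s\}-\min\{\varepsilon m,s\}$. This function of $s\ge0$ is non-decreasing and $1$-Lipschitz, with values in $[0,m]$. Therefore

$$\Lambda_m(|\Delta_hu|)\le\min\{m,|\Delta_hu^\dagger|\}+\Lambda_m(2|v|)+\Lambda_m(2|v(\cdot+h)|).$$

Direct integration gives $\int_0^\infty\Lambda_m(s)\,dm/m=s\log(1/\varepsilon)$. Taking $m=\lambda t^{-2a}$ and $h=te_l$, we obtain

$$N_\lambda(u)-N_{\varepsilon\lambda}(u)\le N_\lambda(u^\dagger)+\frac{2n}a\log(1/\varepsilon)\|v\|_1.$$

If $C_1\varepsilon^{1/3}\le1/2$, Lemma 3.1 therefore implies

$$N_{\varepsilon\lambda}(u)\le2C_1\varepsilon^{1/3}\Big(N_\lambda(u^\dagger)+Q+\frac{2n}a\log(1/\varepsilon)\|v\|_1\Big).$$

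Now apply Lemma 3.3 with $\varepsilon\lambda$ in place of $\lambda$, and use $N_{\varepsilon\lambda}(v)\le N_{\varepsilon\lambda}(u)+N_\lambda(u^\dagger)$. With a constant independent of $\varepsilon$,

$$\|v\|_1\lesssim N_\lambda(u^\dagger)+Q+\frac{\|\mathbf Av\|^2}{\varepsilon\lambda}+\varepsilon^{1/3}\log(1/\varepsilon)\|v\|_1.$$

For a sufficiently small fixed $\varepsilon$, the last term is absorbed. □

**Proposition 3.5.** *If $\|y-y^\dagger\|\le\delta$, every solution $u$ of (1.2) satisfies $d(u,u^\dagger)\lesssim\varphi(\delta)+\vartheta(\delta)$.*

*Proof.* We have $\mathrm R(u)\le\mathrm R(u^\dagger)$ and $\|\mathbf Au-y^\dagger\|\le2\delta$. Thus $|\mathrm R(u)-\mathrm R(u^\dagger)|\le\vartheta(2\delta)\le2\vartheta(\delta)$. With $\eta=\mathbf A^*p$ from (2.2),

$$D_\eta(u)\le D_\eta(u^\dagger)+2\delta\|p\|\le3\vartheta(\delta).$$

Define $\lambda\le\lambda_\delta$ by $\delta^2/\lambda=\delta^2/\lambda_\delta+\vartheta(\delta)$. Then $\lambda\|\eta\|_2^2\lesssim\lambda\vartheta(\delta)^2/\delta^2\le\vartheta(\delta)$. Lemma 3.4 and (2.1) give the assertion. □

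**Proposition 3.6.** *Assume the source condition, and let $C>0$. There is $c>0$ such that $d(u,u^\dagger)\le c\,\varphi(\delta)$ whenever $\|y-y^\dagger\|\le\delta$ and $u$ minimizes $\mathrm T_{C\delta,y}$.*

*Proof.* Let $\eta=\mathbf A^*p\in\partial\mathrm R(u^\dagger)$ and $\alpha=C\delta$. As in [4] and [10, Lemma 3.5], comparison with $u^\dagger$ gives

$$\|\mathbf Au-y\|^2+\alpha D_\eta(u)\le\delta^2+\alpha\|p\|\big(\|\mathbf Au-y\|+\delta\big).$$

Hence $\|\mathbf Au-y^\dagger\|$ and $D_\eta(u)$ are $O(\delta)$. So is $\mathrm R(u)-\mathrm R(u^\dagger)=D_\eta(u)+\langle p,\mathbf Au-y^\dagger\rangle$. It remains to apply Lemma 3.4 with $\lambda=\lambda_\delta$. □

## 4 Necessary Conditions

We now show that the upper bounds are attained by actual minimizers. The tool is a nonlinear map $W$ which assigns to every image a direction in which its total variation does not increase. At a minimizer $u$, the misfit cannot decrease along $W(u)$. We choose the noise so that it does decrease whenever $u$ is too close to $u^\dagger$.

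**Proposition 4.1.** *Let $\lambda>0$, $\eta\in\partial\mathrm R(0)$ and $N:=N_\lambda(u^\dagger)$ satisfy*

$$\lambda(1+\|\eta\|_2^2)+D_\eta(u^\dagger)\le N. \tag{4.1}$$

*Then there exist $\psi\in H$ and $W\colon\operatorname{dom}\mathrm R\to X$ with the following properties, where $W^\dagger:=W(u^\dagger)$.*

(1) *$\mathrm R(u+sW(u))\le\mathrm R(u)$ for small $s>0$, and $W(u)=0$ if $u$ is constant.*

(2) *$|\psi|\le1$, $\|\psi\|_H^2\lesssim N/\lambda$ and $\langle\psi,W^\dagger\rangle\gtrsim N$.*

(3) *$\|W^\dagger\|_X^2\lesssim\lambda N$ and $\|W(u)-W^\dagger\|_X^2\lesssim\lambda\|u-u^\dagger\|_1$.*

(4) *$|\langle\zeta,W^\dagger\rangle|\lesssim\lambda r^{-2a}\|\zeta\|_2+r^{1-a}\sqrt{\lambda N}\,\|\nabla\zeta\|_2$ for smooth $\zeta\in H$ and $r>0$.*

The proof is given in the Appendix.

**Lemma 4.2.** *There is a constant $K\lesssim1$ with the following property. If $\varphi(\delta)\ge K(\delta+\vartheta(\delta))$, then there exist $\xi\in Y$ with $\|\xi\|=\delta$ and a map $W$ satisfying Item 1 of Proposition 4.1, such that*

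$$\langle\xi,\mathbf AW^\dagger\rangle\gtrsim\delta^2,\qquad\|\mathbf AW^\dagger\|\lesssim\delta, \tag{4.2}$$

$$|\langle\xi,\mathbf Av\rangle|\lesssim\delta^2\frac{\|v\|_1}{\varphi(\delta)},\qquad\|\mathbf AW(u)-\mathbf AW^\dagger\|^2\lesssim\delta^2\frac{\|u-u^\dagger\|_1}{\varphi(\delta)} \tag{4.3}$$

*for $v\in X\cap L^1$ and $u\in\operatorname{dom}\mathrm R$. Along any sequence of such $\delta$ with $\varphi(\delta)/\delta\to\infty$, both $\xi/\delta$ and $\mathbf AW^\dagger/\delta$ tend weakly to zero.*

*Proof.* Write $\varphi=\varphi(\delta)$. Take $\lambda=\lambda_\delta\asymp\delta^2/\varphi$, and take $\eta$ from (2.2). The left side of (4.1) is

$$\lesssim\frac{\delta^2+\vartheta(\delta)^2}{\varphi}+\vartheta(\delta)\le(K^{-2}+K^{-1})\varphi.$$

By (2.1), a large fixed $K$ ensures both $N\asymp\varphi$ and (4.1). In particular, $\lambda N\asymp\delta^2$.

Take $\psi$ and $W$ from Proposition 4.1, and write $\psi=\mathbf A^*q$ with $q\in\operatorname{ran}(\mathbf A)$. Then $\|q\|\lesssim\varphi/\delta$. Also $\varphi\lesssim\langle q,\mathbf AW^\dagger\rangle\lesssim\delta\|q\|$, so $\|q\|\asymp\varphi/\delta$. With $\xi:=\delta q/\|q\|$, Items 2 and 3 become (4.2) and (4.3).

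The weak convergence of $\xi/\delta$ follows from (4.3), as smooth functions are dense in $X$. That of $\mathbf AW^\dagger/\delta$ follows from Item 4 and the boundedness of $W^\dagger/\delta$ in $X$, since $\lambda/\delta\to0$ and $r$ is arbitrary. □

Let $\mathcal E(\delta)$ be the supremum of $d(u,u^\dagger)$ over all $y$ with $\|y-y^\dagger\|\le\delta$ and all solutions $u$ of (1.2). Let $\mathcal E_1(\delta)$ be the corresponding supremum of $\|u-u^\dagger\|_1$.

**Theorem 4.3.** *Let Condition 2.1 hold with $0<a<1$. For every $u^\dagger\in\operatorname{dom}\mathrm R$ and every $\delta>0$,*

$$\mathcal E(\delta)\asymp\varphi(\delta)+\vartheta(\delta).$$

*If $u^\dagger$ has a source element $p$, then moreover*

$$(1+\|p\|)^{-1}\varphi(\delta)\lesssim\mathcal E_1(\delta)\lesssim(1+\|p\|)\varphi(\delta).$$

*Proof.* The upper bounds follow from Proposition 3.5, since a source element gives $\vartheta(\delta)\le\|p\|\delta\le\|p\|\varphi(\delta)$.

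Let $\bar u$ solve (1.2) for $y=y^\dagger$. Then $\mathrm R(u^\dagger)-\mathrm R(\bar u)=\vartheta(\delta)$, and so $\mathcal E(\delta)\ge\vartheta(\delta)$. For the constant function $b=\delta/\|\mathbf A1\|$, the functions $\bar u\pm b$ solve (1.2) for the data $y^\dagger\pm\mathbf Ab$. Hence $\mathcal E_1(\delta)\ge b\gtrsim\delta$. This proves both lower bounds if $\varphi(\delta)<K(\delta+\vartheta(\delta))$.

In the remaining case we show that $\mathcal E_1(\delta)\gtrsim\varphi(\delta)$. Let $u$ solve (1.2) for $y=y^\dagger+\xi$, with $\xi$ from Lemma 4.2. Then

$$\langle y-\mathbf Au,\mathbf AW(u)\rangle\le0. \tag{4.4}$$

Indeed, otherwise $u$ is not constant, and for small $s>0$ the function $u'=u+sW(u)$ satisfies $\mathrm R(u')\le\mathrm R(u)$ and $\|\mathbf Au'-y\|<\delta$. Multiplying $u'$ by a number slightly below $1$ would contradict the minimality of $u$.

Put $v=u-u^\dagger$ and $\beta=\|v\|_1/\varphi(\delta)$. We may assume $\beta\le1$. The constraint reads $\|\mathbf Av-\xi\|\le\|\xi\|$, whence

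$$\|\mathbf Av\|^2\le2\langle\xi,\mathbf Av\rangle\lesssim\beta\delta^2. \tag{4.5}$$

Since $y-\mathbf Au=\xi-\mathbf Av$, the estimates (4.2)–(4.5) give

$$\delta^2\lesssim\langle\xi,\mathbf AW^\dagger\rangle\le\delta\|\mathbf AW(u)-\mathbf AW^\dagger\|+\|\mathbf Av\|\,\|\mathbf AW(u)\|\lesssim\sqrt\beta\,\delta^2. \tag{4.6}$$

Thus $\beta\gtrsim1$. □

The same data also give a lower bound for Tikhonov regularization.

**Proposition 4.4.** *Assume the source condition and $P_a(u^\dagger)=\infty$. For small $\delta$ there are data $y_\delta$ with $\|y_\delta-y^\dagger\|=\delta$ and the following property. For every $C>0$ there are $c,\delta_0>0$ such that*

$$\|u-u^\dagger\|_1\ge c\,\varphi(\delta)$$

*whenever $\delta<\delta_0$, $0<\alpha\le C\delta$, and $u$ minimizes $\mathrm T_{\alpha,y_\delta}$.*

*Proof.* By Lemmas 2.4 and 2.5, Lemma 4.2 applies for small $\delta$. Put $y_\delta=y^\dagger+\xi$. If the assertion fails, there is a sequence $\delta\to0$, with parameters $\alpha\le C\delta$ and minimizers $u$, along which $\|u-u^\dagger\|_1=o(\varphi(\delta))$.

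Let $u_0$ minimize $\mathrm T_{\alpha,y^\dagger}$. Put $r_0=y^\dagger-\mathbf Au_0$ and $p_\alpha=2r_0/\alpha$, so that $\mathbf A^*p_\alpha\in\partial\mathrm R(u_0)$. We recall why a subsequence of $p_\alpha$ converges strongly (see [6, 12]). Monotonicity of $\partial\mathrm R$ gives $\|p_\alpha\|^2\le\langle p,p_\alpha\rangle$ for every source element $p$. Hence $p_\alpha$ is bounded and $u_0\to u^\dagger$ in $X$. A subsequence therefore converges weakly to a source element $p$, and along it

$$\|p_\alpha-p\|^2\le\|p\|^2-\langle p,p_\alpha\rangle\to0.$$

By the last assertion of Lemma 4.2, $\langle r_0,\xi\rangle$ and $\langle r_0,\mathbf AW^\dagger\rangle$ are now $o(\delta^2)$. Monotonicity, applied to $u$ and $u_0$, and (4.3) yield

$$\|\mathbf A(u-u_0)\|^2\le\langle\xi,\mathbf A(u-u_0)\rangle=\langle\xi,\mathbf A(u-u^\dagger)\rangle+\langle\xi,r_0\rangle=o(\delta^2).$$

Thus $y_\delta-\mathbf Au=\xi+r_0+o(\delta)$, while $\mathbf AW(u)=\mathbf AW^\dagger+o(\delta)$. It follows that

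$$\langle y_\delta-\mathbf Au,\mathbf AW(u)\rangle=\langle\xi,\mathbf AW^\dagger\rangle+o(\delta^2)>0$$

for small $\delta$. A small step from $u$ along $W(u)$ then decreases $\mathrm T_{\alpha,y_\delta}$, a contradiction. □

*Condition* 4.5. The solution $u^\dagger$ has the following properties.

(1) *Source condition:* $\mathbf A^*p\in\partial\mathrm R(u^\dagger)$ for some $p\in Y$.

(2) *Sparsity:* $P_a(u^\dagger)<\infty$.

**Theorem 4.6.** *Let Condition 2.1 hold with $0<a<1$, and let $u^\dagger\in\operatorname{dom}\mathrm R$. The following are equivalent.*

(1) *Condition 4.5 holds.*

(2) *The residual method converges linearly, that is, $\mathcal E(\delta)=O(\delta)$ as $\delta\to0$.*

(3) *For every $C>0$ there is $c>0$ such that $d(u,u^\dagger)\le c\delta$ whenever $\|y-y^\dagger\|\le\delta$ and $u$ minimizes $\mathrm T_{C\delta,y}$.*

(4) *There is $c>0$ such that, for all small $\delta$ and all $y$ with $\|y-y^\dagger\|\le\delta$, the minimizer $u$ of $\mathrm T_{\alpha,y}$ satisfies $d(u,u^\dagger)\le c\delta$ for at least one $\alpha>0$.*

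*Proof.* Items 1 and 2 are equivalent by Theorem 4.3 and Lemmas 2.4 and 2.5. Item 1 implies Item 3 by Proposition 3.6 and Lemma 2.4. Item 3 implies Item 4.

Assume Item 4. Let $\bar u$ solve (1.2) for exact data, and take $y=\mathbf A\bar u$. For every $\alpha$, the minimizer $u$ of $\mathrm T_{\alpha,y}$ satisfies $\mathrm R(u)\le\mathrm R(\bar u)=\mathrm R(u^\dagger)-\vartheta(\delta)$. Hence $\vartheta(\delta)\le c\delta$, and the source condition holds.

Suppose that $P_a(u^\dagger)=\infty$. Then $u^\dagger$ is not constant, so $\mathrm R(u^\dagger)>0$. Take $y=y_\delta$ from Proposition 4.4, take $\alpha$ and $u$ from Item 4, and put $p=2(y-\mathbf Au)/\alpha$. As $\mathbf A^*p\in\partial\mathrm R(u)$ and $\|\mathbf Au-y\|\le\|y\|$, we have

$$\mathrm R(u^\dagger)-c\delta\le\mathrm R(u)=\langle p,\mathbf Au\rangle\le2\|p\|\|y\|.$$

Thus $\|p\|$ stays away from zero as $\delta\to0$. On the other hand,

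$$c\delta\ge\mathrm R(u^\dagger)-\mathrm R(u)\ge\langle p,y^\dagger-\mathbf Au\rangle\ge\|p\|\big(\alpha\|p\|/2-\delta\big).$$

Therefore $\alpha=O(\delta)$. Proposition 4.4 now gives $\varphi(\delta)=O(\delta)$, contrary to Lemma 2.4. □

*Remark* 4.7. In Item 4 the parameter may depend on $y$, on $\delta$, and even on $u^\dagger$, so every parameter choice rule is covered. Under Condition 4.5, Theorem 4.3 gives

$$\mathcal E(\delta)\lesssim\big(\sqrt{1+P_a(u^\dagger)}+\|p\|\big)\,\delta.$$

The square root corresponds to the factor $\sqrt s$ in $\ell^1$ error bounds for $s$-sparse vectors.

## 5 Application to Tomography

Let $n\ge2$, and let $\mathbf A$ be the X-ray transform of the zero extension of $v$, with values in $L^2$. For $n=2$ this is the Radon transform. By [15, Theorem II.5.1], $\|\mathbf Av\|$ is equivalent to the $H^{-1/2}(\mathbb R^n)$-norm of the zero extension. The latter is equivalent to the norm dual to $H^{1/2}(\Omega)$. Thus Condition 2.1 holds with $a=1/2$.

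We evaluate $\varphi$ for all $0<a<1$, which shows that tomography is the borderline case. In this section $\delta$ is small, and constants may also depend on $u^\dagger$ and $C$. Put

$$\varphi_a(\delta):=\begin{cases}\delta,&a<1/2,\\ \delta\sqrt{\log(1/\delta)},&a=1/2,\\ \delta^{2/(1+2a)},&a>1/2.\end{cases}$$

**Lemma 5.1.** *If $u^\dagger$ is not constant, then $\varphi_a(\delta)\lesssim\varphi(\delta)\lesssim\delta^{1/(1+a)}$. The lower order is attained if $u^\dagger$ takes finitely many values. The upper order is attained if $Du^\dagger$ has a non-zero absolutely continuous part.*

*Proof.* Write $\omega=\omega_{u^\dagger}$. Since $\omega(1,1)>0$, subadditivity and concavity give, for $t\le1$,

$$t\min\{m,1\}\lesssim\omega(m,t)\lesssim\min\{m,t\}. \tag{5.1}$$

If distinct values of $u^\dagger$ differ by at least $b>0$, then $\min\{m,|\Delta_hu^\dagger|\}\le\min\{m/b,1\}|\Delta_hu^\dagger|$. In this case the first inequality in (5.1) can be reversed.

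Next, $u^\dagger$ is approximately differentiable almost everywhere, and its approximate gradient is the density of the absolutely continuous part of $Du^\dagger$ [2, Theorem 3.83]. Suppose this density is non-zero. Average $\min\{1,|\Delta_hu^\dagger|/t\}$ over $|h|\le t$ and apply Fatou's lemma. This gives $\omega(t,t)\gtrsim t$ for small $t$. By concavity in $m$, the second inequality in (5.1) can then be reversed for small $t$.

For small $\lambda$, the sum $\sum_{k\ge0}2^{-k}\min\{\lambda4^{ak},1\}$ has order $\lambda$, $\lambda\log(1/\lambda)$ or $\lambda^{1/(2a)}$, according as $a<1/2$, $a=1/2$ or $a>1/2$. The sum $\sum_{k\ge0}\min\{\lambda4^{ak},2^{-k}\}$ has order $\lambda^{1/(1+2a)}$. The scales $t>1$ contribute $O(\lambda)$. Lemma 2.3 and minimization in (1.5) complete the proof. □

**Theorem 5.2.** *Let Condition 2.1 hold with $0<a<1$. If $a\ge1/2$, the statements of Theorem 4.6 hold only for constant $u^\dagger$.*

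*For any $0<a<1$, let $u^\dagger$ be non-constant and satisfy the source condition. Consider either the residual method or Tikhonov regularization with $\alpha=C\delta$. The worst case error, both in $L^1$ and in the strict metric, has the exact order*

(1) *$\varphi_a(\delta)$, if $u^\dagger$ takes finitely many values;*

(2) *$\delta^{1/(1+a)}$, if $Du^\dagger$ has a non-zero absolutely continuous part.*

*The source condition holds automatically if $u^\dagger$ is locally constant outside finitely many disjoint compact $C^3$ hypersurfaces without boundary contained in $\Omega$.*

*Proof.* The first assertion follows from Lemmas 2.4 and 5.1.

Under the source condition, all four errors have the exact order $\varphi(\delta)$. For the residual method this is Theorem 4.3. For Tikhonov regularization, the upper bound is Proposition 3.6, and the lower bound is Proposition 4.4 if $P_a(u^\dagger)=\infty$. Otherwise $\varphi(\delta)\asymp\delta$, and the lower bound follows by adding constants as in the proof of Theorem 4.3. Lemma 5.1 now gives Items 1 and 2.

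For the last assertion, choose disjoint tubular neighbourhoods of the connected components of the hypersurfaces. In each one, let $z$ be the gradient of the signed distance, directed towards the larger value of $u^\dagger$, times a smooth cut-off with values in $[0,1]$ that equals $1$ on the hypersurface. Then $\eta=-\operatorname{div}z\in C_c^1(\Omega)\subset H=\operatorname{ran}(\mathbf A^*)$. Moreover, $\langle\eta,u\rangle=\int_\Omega z\cdot Du\le\mathrm R(u)$, with equality for $u=u^\dagger$. □

The threshold $a=1/2$ reflects the known fact that non-constant characteristic functions do not belong to $H^{1/2}$ (compare [3]).

### Other Convex Regularization Terms

For the residual method and binary images, the loss of the linear rate at $a\ge1/2$ is forced by convexity and translation invariance.

**Proposition 5.3.** *Let Condition 2.1 hold with $1/2\le a<1$. Let $u^\dagger$ be a non-constant characteristic function that satisfies the source condition for $\mathrm R$. Let $\tilde{\mathrm R}\colon H^{-a}(\mathbb T)\to\mathbb R\cup\{\infty\}$ be convex, lower semicontinuous and translation invariant, with $\tilde{\mathrm R}(u^\dagger)<\infty$. Replace $\mathrm R$ in (1.2) by the restriction of $\tilde{\mathrm R}$ to $X$.*

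*Then, for small $\delta$, there are data $y$ with $\|y-y^\dagger\|=\delta$ and a solution $u$ with $\|u-u^\dagger\|_1\gtrsim\varphi_a(\delta)$. The constant does not depend on $\tilde{\mathrm R}$, and the norm is read as $\infty$ if $u\notin L^1$.*

*Proof.* Take $y=y^\dagger+\xi$ from Lemma 4.2. By Remark A.3 below, we may assume that $W^\dagger=Lu^\dagger$, where

$$Lu=\sum_k\theta_k\big(u(\cdot+h_k)-2u+u(\cdot-h_k)\big).$$

Here the sum is finite, the $h_k$ lie on a coordinate axis, $\theta_k\ge0$ and $\sum_k\theta_k\lesssim1$. Thus $L$ acts on $X$ with norm $\lesssim1$. For small $s>0$, $u+sLu$ is a convex combination of translates of $u$, and so $\tilde{\mathrm R}(u+sLu)\le\tilde{\mathrm R}(u)$.

The solutions form a non-empty, closed, bounded, convex subset of $X$. Choose a solution $u$ with the smallest residual. Then (4.4) holds with $Lu$ in place of $W(u)$. If $u\in L^1$, then (4.5) holds as before. Since $\|\mathbf ALu-\mathbf AW^\dagger\|\lesssim\|\mathbf A(u-u^\dagger)\|$, so does (4.6) when $\beta\le1$. Hence $\|u-u^\dagger\|_1\gtrsim\varphi(\delta)\gtrsim\varphi_a(\delta)$. □

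## Appendix: Proof of Proposition 4.1

The map $W$ is a sum of increments of monotone conservative difference schemes. That such schemes do not increase the total variation is classical [7]. We use three of them, corresponding to

$$G(s)=s,\qquad G(s)=s+\sin s,\qquad G(s)=s+\cos s.$$

The first smears edges, and the other two create steps in ramps.

For $m>0$ and $h=te_l$ define

$$J(u)(x):=m\tanh\Big(G\Big(\frac{u(x+h)}m\Big)-G\Big(\frac{u(x)}m\Big)\Big),\qquad w(u):=J(u)-J(u)(\cdot-h).$$

Then $w(u)(x)=m\Psi_G\big(u(x-h)/m,\,u(x)/m,\,u(x+h)/m\big)$ with

$$\Psi_G(s_-,s_0,s_+):=\tanh\big(G(s_+)-G(s_0)\big)+\tanh\big(G(s_-)-G(s_0)\big).$$

In particular, $|w(u)|\le2m$, and $w(u)$ is symmetric if $u$ is. Since $0\le G'\le2$, arbitrary functions $u$ and $v$ on $\mathbb T$ satisfy

$$|J(u)|\le\min\{m,2|\Delta_hu|\}, \tag{A.1}$$

$$|J(u+v)-J(u)|\le2\min\{m,|v|\}+2\min\{m,|v(\cdot+h)|\}. \tag{A.2}$$

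**Lemma A.1.** *For $u\in\operatorname{dom}\mathrm R$ we have $\mathrm R(u+w(u)/4)\le\mathrm R(u)$.*

*Proof.* By mollification and lower semicontinuity we may take $u$ smooth. Then $\frac14\nabla J(u)=\beta\nabla u(\cdot+h)-\gamma\nabla u$ with functions $0\le\beta,\gamma\le1/2$. The gradient of $u+w(u)/4$ at $x$ equals

$$\big(1-\gamma(x)-\beta(x-h)\big)\nabla u(x)+\beta(x)\nabla u(x+h)+\gamma(x-h)\nabla u(x-h).$$

All three coefficients are non-negative. Apply the triangle inequality, integrate, and shift the variable in the last two terms. The coefficients of $|\nabla u(x)|$ then add up to $1$. □

**Lemma A.2.** *There is an absolute constant $\kappa>0$ such that $|s_0-s_-|\le1$ and $|s_+-s_-|\ge1/4$ imply $\max_G|\Psi_G(s_-,s_0,s_+)|\ge2\kappa$.*

*Proof.* If $|s_+-s_0|\ge2$, the choice $G(s)=s$ gives $|\Psi_G|\ge\tanh2-\tanh1$. The admissible triples with $|s_+-s_0|\le2$ form a compact set modulo a common shift by $2\pi$, and this shift leaves each $\Psi_G$ invariant. It therefore suffices to exclude a common zero.

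Now $\Psi_G=0$ means $G(s_+)+G(s_-)=2G(s_0)$. For the first $G$ this gives $s_\pm=s_0\pm b$, where $1/8\le|b|\le1$. For the other two it then gives $(\cos b-1)\sin s_0=(\cos b-1)\cos s_0=0$, which is impossible. □

*Proof of Proposition 4.1.* Write $\omega=\omega_{u^\dagger}$. By Lemma 3.1 and (4.1),

$$N_{\varepsilon\lambda}(u^\dagger)\le2C_1\varepsilon^{1/3}N\qquad\text{for }0<\varepsilon\le1. \tag{A.3}$$

*Step 1: Choice of the scales.* Fix $\varepsilon_1\in(0,1)$ with $2C_1\varepsilon_1^{1/3}\le1/2$. Then

$$\frac N2\le N_\lambda(u^\dagger)-N_{\varepsilon_1\lambda}(u^\dagger)=\sum_l\int_{\varepsilon_1\lambda}^\lambda\int_0^\infty\mu t^{-2a}\,\big|\{|\Delta_{te_l}u^\dagger|>\mu t^{-2a}\}\big|\,\frac{dt}t\,\frac{d\mu}\mu.$$

Split the inner integral into dyadic intervals. By averaging, there are $l$, $\mu\in[\varepsilon_1\lambda,\lambda]$ and $t_0\in[1,2]$ such that, with

$$t_k=2^{-k}t_0,\qquad h_k=t_ke_l,\qquad m_k=\mu t_k^{-2a},\qquad b_k=\big|\{|\Delta_{h_k}u^\dagger|>m_k\}\big|,$$

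we have

$$N\lesssim\sum_{k\in\mathbb Z}m_kb_k\le\sum_{k\in\mathbb Z}\omega(m_k,t_k)\lesssim N. \tag{A.4}$$

The last inequality follows from Lemma 2.3.

*Step 2: Choice of the scheme.* Let $J_k^G$ and $w_k^G$ be the maps above with $(m,h)=(m_k,h_k)$. The inequality

$$|u^\dagger(x+h_k)-u^\dagger(x-h_k)|>m_{k-1}$$

holds on a set of measure $b_{k-1}$. The inequality $|u^\dagger(x)-u^\dagger(x-h_k)|\le m_k$ fails on a set of measure $b_k$. Since $m_{k-1}\ge m_k/4$, Lemma A.2 shows that

$$b_{k-1}\le b_k+\sum_G\big|\{|w_k^G(u^\dagger)|\ge2\kappa m_k\}\big|.$$

Multiply by $m_{k-1}=4^{-a}m_k$ and sum over $k$. As $4^{-a}<1$, the terms $b_k$ on the right can be absorbed. By (A.4), there are one function $G$ and a finite interval $I\subset\mathbb Z$ such that

$$\sum_{k\in I}m_k\big|\{|w_k^\dagger|\ge2\kappa m_k\}\big|\gtrsim N,\qquad\text{where }w_k^\dagger:=w_k^G(u^\dagger). \tag{A.5}$$

We fix this $G$ and drop it from the notation.

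*Step 3: The test functions.* Let $0<\varepsilon\le1$. Apply Lemma 3.2 with $f_k=F\big(w_k^\dagger/(\kappa m_k)\big)$ and $r_k=\varepsilon t_k$. Define also $\hat f_k=f_k\prod_{j\in I,\,j>k}(1-|f_j|)$.

We have $\hat f_kw_k^\dagger\ge\kappa m_k|\hat f_k|$. At a point where $|f_j|=1$, telescoping gives $\sum_{k\ge j}|\hat f_k|=1$, and so $\sum_k\hat f_kw_k^\dagger\ge\kappa m_j$. Because the $m_j$ grow geometrically,

$$\sum_k\hat f_kw_k^\dagger\gtrsim\sum_jm_j1_{\{|f_j|=1\}}.$$

By (A.5), the integral of the right side is $\gtrsim N$.

Apply (A.2) to $u^\dagger$ and its translates. It gives $m_k\|g_k-f_k\|_1\lesssim\omega(m_k,\varepsilon t_k)$. Furthermore, $|\hat g_k-\hat f_k|\le\sum_{j\ge k}|g_j-f_j|$ and $|w_k^\dagger|\le2m_k$. Using Lemma 2.3 and (A.3), we obtain

$$\sum_k\int|\hat g_k-\hat f_k|\,|w_k^\dagger|\lesssim\sum_j\omega(m_j,\varepsilon t_j)\lesssim N_{\varepsilon^{2a}\mu}(u^\dagger)\lesssim\varepsilon^{2a/3}N.$$

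We can therefore fix $\varepsilon$, depending only on $n$ and $a$, so that

$$\sum_{k\in I}\int\hat g_kw_k^\dagger\gtrsim N. \tag{A.6}$$

The left side of (A.6) is the average of $\int\big(\sum_j\tau_j\hat g_j\big)\big(\sum_k\tau_kw_k^\dagger\big)$ over all choices of signs. Fix signs for which this integral is $\gtrsim N$, and put $\sigma=\sum_j\tau_j\hat g_j$. For at least one $\tau\in\{\pm1\}$, the definitions

$$\psi:=\tau\sigma,\qquad W(u):=\sum_{k\in I,\ \tau_k=\tau}w_k(u)$$

then give $\langle\psi,W^\dagger\rangle\gtrsim N$.

By (A.1), $m_k\|f_k\|_1\lesssim\omega(m_k,t_k)$. Lemma 3.2, (A.4) and $\lambda\le N$ yield $|\psi|\le1$ and $\|\psi\|_H^2\lesssim1+N/\mu\lesssim N/\lambda$. This proves Item 2. Item 1 follows from Lemma A.1 and the convexity of $\mathrm R$, because the sum defining $W$ is finite and each term vanishes on constants.

*Step 4: Estimates in $X$.* For $\zeta\in H$,

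$$\langle\zeta,w_k(u)\rangle=-\int J_k(u)\,\Delta_{h_k}\zeta. \tag{A.7}$$

Plancherel's identity and the bound $\sum_kt_k^{-2a}\min\{1,t_kr\}^2\lesssim r^{2a}$ give $\sum_kt_k^{-2a}\|\Delta_{h_k}\zeta\|_2^2\lesssim\|\zeta\|_H^2$. Note that $t_k^{2a}=\mu/m_k$. By the Cauchy–Schwarz inequality, (A.1) and (A.4),

$$\|W^\dagger\|_X^2\lesssim\sum_kt_k^{2a}\|J_k(u^\dagger)\|_2^2\lesssim\mu\sum_k\omega(m_k,t_k)\lesssim\lambda N. \tag{A.8}$$

Likewise, (A.2) gives

$$\|W(u)-W^\dagger\|_X^2\lesssim\mu\int\sum_{k\in\mathbb Z}\frac{\min\{m_k,|u-u^\dagger|\}^2}{m_k}\lesssim\lambda\|u-u^\dagger\|_1,$$

where the last step sums two geometric series. This proves Item 3.

For Item 4, the indices with $t_k>r$ contribute at most $2\|\zeta\|_2\sum_{t_k>r}m_k\lesssim\lambda r^{-2a}\|\zeta\|_2$. By (A.7) and (A.8), the others contribute at most

$$\|\nabla\zeta\|_2\sum_{t_k\le r}t_k\|J_k(u^\dagger)\|_2\lesssim r^{1-a}\sqrt{\lambda N}\,\|\nabla\zeta\|_2.\qquad\square$$

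*Remark* A.3. If $u^\dagger$ takes only the values $0$ and $1$, then $J_k(u^\dagger)=\theta_k\Delta_{h_k}u^\dagger$ with

$$0\le\theta_k=m_k\tanh\big(G(1/m_k)-G(0)\big)\le\min\{m_k,2\}.$$

Thus $|w_k^\dagger|\le4$, and only indices with $m_k\le2/\kappa$ contribute to (A.5). We may restrict $I$ to these indices, and then $\sum_{k\in I}\theta_k\lesssim1$. Hence $W^\dagger$ has the form used in Proposition 5.3.
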